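# Sharp limits on improving batch sojourn-times in cyclic polling systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the batch sojourn-time in a cyclic polling system with $N$ queues and simultaneous Poisson batch arrivals can be reduced by changing the service discipline. A discipline may use the entire history of the system, but the server never idles and each queue is served in order of arrival. Let $p$ be the smallest probability, over the queues, that a batch has a customer in that queue. Assuming finite second moments, we derive an explicit lower bound on the steady-state mean batch sojourn-time that holds for all such disciplines and at every load. For $N\ge3$ it implies that locally-gated service is within a factor $2/p$ of optimal, even if the queues may also be reordered. This factor is sharp for every $N\geq3$ and every $p$, and it can be approached against exhaustive, locally-gated and globally-gated service at once. For $N=2$ and $p=1$ the sharp factor for locally-gated service is $7/3$. Under a Cramér condition, we also show that the exponential decay rate of the batch sojourn-time under locally-gated service can be improved by a factor of at most $(1+1/(N-1))^{N-1}<e$. This constant is sharp as well.

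## 1 Introduction

In a polling system one server attends to several queues in turn and loses time whenever it moves. In many applications a single request places work in several queues and is finished only when all of that work is done. Examples are an order for several products made on one machine, a pick list in a warehouse, and a web page composed of several files. The delay of such a request is its *batch sojourn-time*.

Batch sojourn-times create a conflict that is invisible in the workload. A server that stays at a queue saves switch-over time. However, it then works on recent requests while older ones are still waiting for their last items elsewhere. It is therefore unclear when the server should leave, and how much is lost by using a standard rule.

Polling systems with simultaneous arrivals were analyzed by Levy and Sidi [13] and, in heavy traffic, by Van der Mei [16]. Van der Gaast, De Koster and Adan [9] determined the transform and the mean of the batch sojourn-time under exhaustive, locally-gated and globally-gated service. They found that each of the three can be the best. They asked whether other disciplines do better, and how customers should be allocated to the queues. The allocation question was studied computationally in [10]. Engels et al. [7] treated polling on a circle and reported that the storage policy has little effect. These papers evaluate specific disciplines.

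Results that cover large classes of disciplines mostly concern other performance measures. Exhaustive service minimizes the workload among non-idling disciplines [14, 15]. Aurzada et al. [1] bound the load-weighted mean delay from below using work decomposition and Jensen's inequality. Hu et al. [11] prove that binomial-exhaustive service is asymptotically optimal for holding costs when switch-over times are long. Xu and Gautam [18] obtain competitive ratios for the total completion time of individual jobs, which grow with the number of queues. For a related order scheduling model with setups, Zhao et al. [19] give a lower bound in the form of a mixed integer program. Delay tails of specific polling disciplines are studied in [5, 6]. We know of no earlier sharp comparison of a standard polling discipline with the optimal one for batch sojourn-times.

The aim of this paper is to provide that comparison, for non-idling disciplines that serve each queue in order of arrival. With $p$ as in the abstract, we prove for $N\ge3$ that every such discipline $\pi$ satisfies
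$$
pR\le E(T^{\pi}),\qquad\text{while}\qquad E(T^{LG})\le 2R .
$$
Here $T^{LG}$ is the batch sojourn-time under locally-gated service, and $R$ is an explicit quantity that does not depend on the order of the queues. Changing the discipline and the order together therefore gains at most a factor $2/p$. An example with limited service shows that this gain can be approached over all three disciplines of [9]. We also find the sharp factor for two queues when $p=1$, and the sharp factor for the decay rate in the light-tailed case.

A bound on the workload alone does not give these results, because the minimal workload can be negligible compared with the minimal batch sojourn-time. The main step is to measure the conflict described above. Newly arrived work is either served ahead of unfinished older batches or left behind by the server, and we show that both choices have a cost.

Section 2 describes the model. Section 3 proves the lower bound for general disciplines, and Section 4 gives upper bounds for locally-gated service. Section 5 combines them and constructs the extremal systems. Section 6 gives a numerical illustration, and Section 7 concludes.

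## 2 Model description

A single server visits $Q_1,\dots,Q_N$, $N\ge2$, in cyclic order. Queue indices are read modulo $N$. Batches arrive according to a Poisson process with rate $\lambda$. A batch brings $K_i$ customers to $Q_i$, where the nonzero vectors $(K_1,\dots,K_N)$ are i.i.d. with an arbitrary distribution. We assume that
$$
p=\min_i \mathbb P(K_i>0)>0 .
$$
Thus $p=1$ means that every batch needs every queue.

Customers in $Q_i$ have independent service times distributed as $B_i\ge0$. Zero service times are allowed, and we use them in two of the extremal examples. Let $X_i$ be the work that a batch brings to $Q_i$, and write $\boldsymbol X=(X_1,\dots,X_N)$ and $X=\sum_iX_i$. The loads are $\rho_i=\lambda E(X_i)$ and $\rho=\sum_i\rho_i$. We assume $0<\rho<1$ and $E(X^2)<\infty$. The work arriving at $Q_i$ during $(t,t']$ is denoted by $A_i(t,t']$.

The switch-over time $S_i\ge0$ from $Q_i$ to $Q_{i+1}$ has mean $s_i$ and finite variance. Each switch-over time is independent of the arrivals and of the history at its beginning. Let $S=\sum_iS_i$ and $s=E(S)>0$.

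A service discipline decides when the server leaves a queue. We call it *admissible* if it has the following properties.

1. Decisions depend only on the past and on independent randomization. They may use the contents of all queues and the service times of all customers present.
2. The server is always serving or switching. An interrupted service is resumed without loss.
3. Each queue is served in order of arrival.
4. The system has a steady state, that is, a stationary ergodic version with finite workload.

Under *exhaustive* service (EX) the server leaves a queue when it is empty. Under *locally-gated* service (LG) it serves the customers found at the visit beginning. Under *globally-gated* service (GG) it serves those present at the most recent visit beginning to $Q_1$. All three are admissible, as are stable limited and threshold disciplines.

The batch sojourn-time $T^\pi$ under discipline $\pi$ runs from the arrival of a batch until its last service completion. All means are taken in steady state. We use PASTA also in its compensation form: for a nonnegative predictable process, the mean sum over arrival epochs equals the arrival rate times the mean time integral.

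Under every admissible discipline the server works at $Q_i$ a fraction $\rho_i$ of the time. Hence the mean cycle time is $E(C)=s/(1-\rho)$. Define
$$
\sigma_j=\frac{s_j}{E(C)},\qquad m_j=\sigma_j+\rho_{j+1}.
$$
Then $m_j$ is the fraction of time between a departure from $Q_j$ and the next departure from $Q_{j+1}$. In particular, $\sum_jm_j=1$ and $\rho_j\le m_{j-1}$. Our bounds involve
$$
H=\frac{\lambda E(X^2)}{2(1-\rho)}+\frac{\operatorname{Var}(S)}{2s},\qquad
\psi=\sum_{i<j}\rho_i\rho_j,\qquad
R=H+\frac{E(C)}2+\frac{\rho+\psi}{2\lambda}. \tag{1}
$$

Finally, an *allocation* is a permutation that assigns the $N$ customer types to the $N$ positions in the cycle. The switch-over times stay with the positions. Neither $p$ nor $R$ depends on the allocation.

## 3 General service disciplines

We first recall the mean workload under an arbitrary admissible discipline, and then use it to bound the mean batch sojourn-time.

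### 3.1 The mean workload

Let $U$ be the total workload at an arbitrary moment, and let $M_i$ be the work left in $Q_i$ when the server departs from it. The following is the pseudo-conservation law of Boxma and Groenendijk [3] in its form for batch arrivals [2, 13]. We include the derivation to show that it covers all admissible disciplines.

**Proposition 1.** *If $E(U)<\infty$, then*
$$
E(U)=\frac{\lambda E(X^2)}{2(1-\rho)}+\frac{\rho\operatorname{Var}(S)}{2s}+\frac{\rho-\sum_i\rho_i^2}{2}E(C)+\sum_iE(M_i). \tag{2}
$$

*Proof.* The stationary process $U^2$ has integrable increments, so their mean is zero. By PASTA, $E(U;\text{serving})=\rho E(U)+\lambda E(X^2)/2$. Therefore
$$
(1-\rho)E(U)=\tfrac12\lambda E(X^2)+E(U;\text{switching}).
$$
At a departure from $Q_j$, the mean work in $Q_i$ is $E(M_i)+\rho_i(m_i+\dots+m_{j-1})E(C)$. The sum is cyclic and is empty for $i=j$. Integrating the workload over each switch-over and adding the results gives
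$$
E(C)\,E(U;\text{switching})=s\sum_iE(M_i)+s\psi E(C)+\tfrac12\rho E(S^2).
$$
Substituting $s=(1-\rho)E(C)$ and $2\psi=\rho^2-\sum_i\rho_i^2$ yields (2). ∎

### 3.2 Mean batch sojourn-time

The sojourn of a batch consists of (i) its own service, (ii) service of earlier batches, (iii) switch-over time and (iv) service of later batches. A discipline can reduce (iv) by leaving work behind, but this increases the last term of (2). The next theorem accounts for both effects together.

**Theorem 1.** *Every admissible discipline $\pi$ satisfies*
$$
E(T^\pi)\ge E(X)+p\Big[H+\Big(1-\frac\rho2-\frac12\sum_jm_j^2\Big)E(C)\Big]
+\frac12\sum_j\rho_j(1-m_j)\Big(p(1-m_j)E(C)-\frac1\lambda\Big)^{+}. \tag{3}
$$

*Proof.* Component (i) has mean $E(X)$.

Component (ii) includes all the work that the batch finds in the queues it joins. By PASTA its mean is at least $pE(U)$. We may therefore assume $E(U)<\infty$.

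For component (iii), note that with probability $m_j$ the batch arrives between a departure from $Q_j$ and the next departure from $Q_{j+1}$. Independently, it has a customer in $Q_j$ with probability at least $p$. In that case it waits for any remaining part of $S_j$ and for each of the other $N-1$ switch-overs. The mean of (iii) is thus at least
$$
p\sum_j\Big(\frac{E(S_j^2)}{2E(C)}+m_j(s-s_j)\Big).
$$
We add this to $pE(U)$, using (2) and the identity $\rho_{j+1}^2+2m_j\sigma_j-\sigma_j^2=m_j^2$. It follows that (ii) and (iii) together have mean at least
$$
p\Big[H+\Big(1-\frac\rho2-\frac12\sum_jm_j^2\Big)E(C)\Big]+p\sum_jE(M_j). \tag{4}
$$

For component (iv), consider a visit to $Q_j$. For each batch, take the work of later batches that is performed during this visit while that batch is in the system. Let $O_j$ be the sum of these amounts over all batches. On average $\nu=\lambda E(C)$ batches arrive per cycle, so (iv) has mean $\sum_jE(O_j)/\nu$.

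Fix $j$. The *window* of a visit to $Q_j$ runs from the preceding departure from $Q_{j+1}$ to the end of that visit. Its mean length is $(1-m_j)E(C)$. Mark each batch that has a customer in $Q_{j+1}$ independently with probability $p/\mathbb P(K_{j+1}>0)$. Marked batches then arrive at rate $p\lambda$. Let $n(t)$ be the number of marked arrivals in the window strictly before $t$, and let $n^*$ be their number in the whole window. Then
$$
\mu:=E(n^*)=p\nu(1-m_j)\le p\nu .
$$

The server does not visit $Q_{j+1}$ during the window, so none of these marked batches leaves before the window ends. Consider work that arrives at $Q_j$ at a time $t$ in the window. Each unit performed before the window ends contributes at least $n(t)$ to $O_j$. Each remaining unit contributes one to $M_j$. Hence
$$
O_j+p\nu M_j\ \ge\ \sum_t X_j(t)\min\{n(t),p\nu\}, \tag{5}
$$
where the sum is over the arrival epochs in the window and $X_j(t)$ is the work brought to $Q_j$ at time $t$.

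Let $I$ be the mean integral of $\min\{n(t),p\nu\}$ over the window. By PASTA, the right side of (5) has mean $\rho_jI$. Applying PASTA to the marked arrivals instead gives
$$
p\lambda I=E\big(g(n^*)\big),\qquad g(n)=\sum_{i=0}^{n-1}\min\{i,p\nu\}.
$$
The piecewise linear interpolation of $g$ is convex and nonnegative. Since $\mu\le p\nu$, we have $g(n)=n(n-1)/2$ at $n=\lfloor\mu\rfloor$ and $n=\lceil\mu\rceil$. Jensen's inequality therefore gives $E(g(n^*))\ge\mu(\mu-1)^+/2$. Taking means in (5) and dividing by $\nu$, we obtain
$$
\frac{E(O_j)}{\nu}+pE(M_j)\ \ge\ \frac{\rho_j(1-m_j)(\mu-1)^+}{2\lambda}.
$$
Summing over $j$ and combining with (4) proves (3). ∎

Two simpler forms of the bound will be useful. Define
$$
F=\sum_j(1-\rho_j)\Big(m_j-\frac{m_j^2}2\Big).
$$

**Corollary 1.** *Every admissible discipline $\pi$ satisfies*
$$
E(T^\pi)\ge p\big(H+F\,E(C)\big)+\tfrac12E(X). \tag{6}
$$
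*If $N\ge3$, then also $E(T^\pi)\ge pR$.*

*Proof.* For (6), replace each positive part in (3) by its argument and use $\sum_j\rho_j(1-m_j)/\lambda\le E(X)$.

Now let $N\ge3$ and put $w_j=m_{j-1}+m_{j-2}$. The indices $j,j-1,j-2$ are distinct, so $0\le w_j\le1-m_j$. The $j$-th summand in the last sum of (3) is therefore at least $\rho_jw_j\big(p(1-m_j)E(C)-1/\lambda\big)$. This gives
$$
E(T^\pi)\ge pH+\frac{pE(C)}2\Big[2-\sum_jm_j^2-\sum_j\rho_j\big(1-w_j(1-m_j)\big)\Big]
+\frac{\rho+\sum_j\rho_j(1-w_j)}{2\lambda}.
$$
The bracket is at least one, because
$$
\sum_j\rho_j\big(1-w_j(1-m_j)\big)\le\sum_jm_{j-1}\big(1-m_{j-1}-m_{j-2}+m_j\big)=1-\sum_jm_j^2 .
$$
Moreover, $1-w_j\ge\rho-\rho_j-\rho_{j-1}$, so that
$$
\sum_j\rho_j(1-w_j)\ge2\psi-\sum_j\rho_j\rho_{j-1}\ge\psi .
$$
The last step holds because the $N$ pairs of neighboring queues are distinct when $N\ge3$. As $p\le1$, we conclude that $E(T^\pi)\ge pR$. ∎

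**Remark 1.** When $p$ is small, a different bound applies if the batches contain similar amounts of work. Suppose $X\le x_{\max}$. The remaining work of a batch, integrated over its sojourn, is at most $XT-X^2/2$. Hence $E(U)\le\lambda x_{\max}E(T^\pi)-\lambda E(X^2)/2$. Together with (2) and $\lambda E(X^2)\ge\rho E(X)$, this gives
$$
E(T^\pi)\ge\frac{E(X)}{x_{\max}}\Big(H+E(X)+\frac{1-\max_i\rho_i}{2}E(C)\Big)\ge\frac{E(X)}{x_{\max}}\big(1-\max_i\rho_i\big)R .
$$
This bound does not require service in order of arrival.

**Remark 2.** Idling must be excluded in any uniform comparison with locally-gated service. Let $S_N=s$ be constant and let the other switch-over times be zero. A server that waits at $Q_1$ whenever the system is empty has a mean batch sojourn-time tending to $E(X)$ as $\lambda\to0$. Under locally-gated service the limit is $E(X)+s/2$, and $s/E(X)$ is arbitrary.

## 4 Locally-gated service

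In this section we bound the mean and the tail of $T^{LG}$. We work with station times, as in Ferguson and Aminetzah [8].

Number the visits by $k\in\mathbb Z$, so that visit $k$ is to $Q_k$. Let $t_k$ be its beginning and $S_k$ the switch-over that follows it. *Period* $k$ is the interval $(t_k,t_{k+1}]$, and its length is
$$
\theta_k=A_k(t_{k-N},t_k]+S_k . \tag{7}
$$
A batch that arrives at time $t$ in period $k$ has sojourn-time at most
$$
T'=t_{k+N}-t+A_k(t_k,t], \tag{8}
$$
with equality if it has a customer in $Q_k$.

### 4.1 Mean batch sojourn-time

In the spirit of the descendant set approach [12], we follow the effect of each random input separately. For a finitely supported sequence $z$, its *response* is the solution $y$ of
$$
y_k=\rho_k(y_{k-N}+\dots+y_{k-1})+z_k \tag{9}
$$
that vanishes before the support of $z$. Define the quadratic forms
$$
q_k(y)=y_k(y_{k+1}+\dots+y_{k+N-1})+\tfrac12(1+\rho_k)y_k^2,\qquad q(y)=\sum_{k\in\mathbb Z}q_k(y).
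$$

**Lemma 1.** *Let $z\ge0$ have sum $|z|$. Its response $y$ is nonnegative, has sum $|z|/(1-\rho)$, and satisfies*
$$
0\le q(y)\le\frac{1+\rho}{2(1-\rho)}\,|z|^2 .
$$

*Proof.* Clearly $y\ge z\ge0$. Let $Y_k=\sum_{l<k}y_l$ and $d_k=Y_k-Y_{k-N}$. Each $y_l$ occurs in $N$ consecutive $d_k$. Summing (9) therefore shows first that $Y_k\le|z|+\rho Y_k$, and then that $Y=\sum_ky_k$ equals $|z|/(1-\rho)$.

By telescoping,
$$
Y^2=\sum_k(2y_kY_k+y_k^2),\qquad
\rho Y^2=\sum_k\rho_k(Y_k^2-Y_{k-N}^2)=\sum_k\rho_k(2d_kY_k-d_k^2).
$$
Subtracting and using $y_k=\rho_kd_k+z_k$ gives
$$
(1-\rho)Y^2=\sum_k\big(2z_kY_k+y_k^2+\rho_kd_k^2\big). \tag{10}
$$

We can write $q(y)=\sum_k\big[y_k(d_k-y_{k-N})+\frac12(1+\rho_k)y_k^2\big]$. Since $y_{k+N}\ge\rho_ky_k$, this is at most $\sum_k(y_kd_k+\frac12y_k^2)$. Also $y_kd_k\le\rho_kd_k^2+z_kY_k$. By (10),
$$
q(y)\le(1-\rho)Y^2-\sum_k\big(z_kY_k+\tfrac12y_k^2\big)\le\frac{|z|^2}{1-\rho}-\frac{|z|^2}{2},
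$$
where the last step uses $y\ge z$. ∎

Let
$$
G=1-\frac12\sum_{k=1}^N(1-\rho_k)(\rho_k+\sigma_k)^2 .
$$

**Theorem 2.** *Under locally-gated service,*
$$
E(T^{LG})\le(1+\rho)H+G\,E(C)+\frac{\prod_i(1+\rho_i)-1}{\lambda}\le2R . \tag{11}
$$
*If $p=1$, then also $E(T^{LG})\ge G\,E(C)$.*

*Proof.* Given the state just after an arrival in period $k$, the mean of $T'$ is affine in the amounts of work present. A unit of work in $Q_l$, $k<l<k+N$, contributes $\prod_{i=l+1}^{k+N-1}(1+\rho_i)$. A unit that has arrived at $Q_k$ since $t_k$ contributes one. The batch's own work therefore contributes on average
$$
\frac1\lambda\Big(\rho_k+\prod_{i\ne k}(1+\rho_i)-1\Big)\le\frac{\prod_i(1+\rho_i)-1}{\lambda}.
$$

By PASTA, the rest of $E(T')$ is the time average of (8). The arrival stream after $t_k$ is independent of $\theta_k$. Integrating (8) over each period shows that this time average is
$$
\frac1{E(C)}\sum_{k=1}^NE\big(q_k(\theta)\big). \tag{12}
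$$

Let $\boldsymbol\xi_j$ be the vector with entries $A_i(t_j,t_{j+1}]-\rho_i\theta_j$. Given the history at $t_j$ and given $S_j$, it has mean zero and covariance matrix $\lambda\theta_jE(\boldsymbol X\boldsymbol X^{\mathsf T})$. Thus the inputs $\boldsymbol\xi_j$ and $S_j-s_j$, $j\in\mathbb Z$, are mutually uncorrelated.

By (7), the centered sequence $\theta_k-E(\theta_k)$ satisfies (9). The input $\boldsymbol\xi_j$ enters at positions $j+1,\dots,j+N$, and $S_j-s_j$ enters at position $j$. Responses are summable by Lemma 1. Hence, when the recursion is iterated backwards, the remainder vanishes in $L^1$, and the centered sequence is the sum in $L^2$ of the responses to all inputs.

Let $y^{j,\boldsymbol X}$ be the response to $\boldsymbol X$ placed at positions $j+1,\dots,j+N$, and let $y^j$ be the response to a unit at position $j$. Orthogonality and periodicity give
$$
\sum_{k=1}^NE\big(q_k(\theta)\big)=\sum_{k=1}^Nq_k\big(E(\theta)\big)
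+\sum_{j=1}^N\Big[\lambda E(\theta_j)E\big(q(y^{j,\boldsymbol X})\big)+\operatorname{Var}(S_j)\,q(y^j)\Big].
$$
Since $E(\theta_k)=(\rho_k+\sigma_k)E(C)$, the first sum on the right equals $G\,E(C)^2$. By Lemma 1, the second lies between zero and
$$
\frac{1+\rho}{2(1-\rho)}\big(\lambda E(X^2)E(C)+\operatorname{Var}(S)\big)=(1+\rho)H\,E(C).
$$
Substitution in (12) proves the first inequality in (11). It also proves the lower bound for $p=1$, since then $T^{LG}=T'$.

Finally, $G\le1$ and
$$
\prod_i(1+\rho_i)-1-\rho-\psi\le\sum_{n\ge3}\frac{\rho^n}{n!}\le\frac{\rho^2}2\le\lambda(1-\rho)H, \tag{13}
$$
where the last step uses $E(X^2)\ge E(X)^2$. This gives the second inequality in (11). ∎

### 4.2 Batch sojourn-time distribution

The *decay rate* of discipline $\pi$ is
$$
\eta^\pi=\sup\{\omega\ge0:E(e^{\omega T^\pi})<\infty\}.
$$
It determines how far the Laplace-Stieltjes transform of $T^\pi$ extends into the left half-plane. For results on decay rates we assume the following Cramér condition: there is a $\gamma>0$ with
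$$
\lambda\big(E(e^{\gamma X})-1\big)=\gamma,\qquad E(e^{\gamma S})<\infty. \tag{14}
$$
Let $c_N=(1+1/(N-1))^{N-1}$. These constants increase from $c_2=2$ to $e$.

**Theorem 3.** *Under (14), $\eta^{LG}\ge\gamma/c_N$.*

*Proof.* Write $\varphi(\boldsymbol h)=\lambda(E(e^{\boldsymbol h\cdot\boldsymbol X})-1)$. Fix $0<\beta<\gamma$, and let $\boldsymbol W_k$ be the vector of queue workloads at $t_k$.

We first show that $E(e^{\beta|\boldsymbol W_k|})<\infty$. The branching property [17] gives
$$
E(e^{\boldsymbol h\cdot\boldsymbol W_{k+1}})=E(e^{\varphi(\boldsymbol h)S_k})\,E(e^{\boldsymbol h'\cdot\boldsymbol W_k}),
$$
where $\boldsymbol h'$ is $\boldsymbol h$ with its $k$-th entry replaced by $\varphi(\boldsymbol h)$. By convexity, $\varphi(\boldsymbol h)\le r\max_ih_i$ on $[0,\beta]^N$, where $r=\varphi(\beta,\dots,\beta)/\beta<1$. Every $N$ steps therefore multiply the largest entry by at most $r$. For a system that starts empty, Jensen's inequality then gives
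$$
E(e^{\beta|\boldsymbol W_k|})\le\prod_{n\ge1}E(e^{r^n\beta S})\le E(e^{\beta S})^{r/(1-r)}.
$$
Fatou's lemma carries this bound over to the steady state.

Next we bound $\varphi$ by a linear function. Define $r_i=\lambda E\big(X_i(e^{\gamma X}-1)/X\big)/\gamma$, with integrand zero when $X=0$. Then $\sum_ir_i=1$. Bounding $e^u-1$ by its chord on $[0,\gamma X]$ gives
$$
\varphi(\boldsymbol h)\le\sum_ir_ih_i,\qquad \boldsymbol h\in[0,\gamma]^N. \tag{15}
$$

By (8), every batch arriving in period $k$ has sojourn-time at most
$$
D_k=\theta_k+\dots+\theta_{k+N-1}+A_k(t_k,t_{k+1}].
$$
Put $\omega=\beta/c_N$. For $l=k+N-1,\dots,k$, define successively $h_l=\omega+\varphi(\boldsymbol g^{l})$. The vector $\boldsymbol g^{l}$ has entry $h_i$ for $Q_i$ when $l<i<k+N$. Its other entries are zero, except that $\boldsymbol g^{k}$ has entry $\omega$ for $Q_k$. Conditioning backwards through the periods gives
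$$
E(e^{\omega D_k})=\prod_{l=k}^{k+N-1}E(e^{h_lS_l})\cdot E\Big(\exp\sum_{l=k}^{k+N-1}h_lW_{k,l}\Big).
$$

Adding $r_k$ to one of the other $r_i$ increases $\prod_{i\ne k}(1+r_i)$ by at least $r_k$. The arithmetic-geometric mean inequality thus gives $r_k+\prod_{i\ne k}(1+r_i)\le c_N$. Backward induction with (15) now yields
$$
h_l\le\omega\prod_{i=l+1}^{k+N-1}(1+r_i)\le\beta\quad(l>k),\qquad
h_k\le\omega\Big(r_k+\prod_{i\ne k}(1+r_i)\Big)\le\beta .
$$
Hence $E(e^{\omega D_k})<\infty$.

The number $J_k$ of batches arriving in period $k$ is mixed Poisson with parameter $\lambda\theta_k\le\lambda D_k$, so all its moments are finite. For $0<\omega'<\omega$, Hölder's inequality gives
$$
E(e^{\omega'T^{LG}})\le\frac1{\lambda E(C)}\sum_{k=1}^NE(J_ke^{\omega'D_k})<\infty .
$$
Letting $\beta\uparrow\gamma$ completes the proof. ∎

## 5 Comparison of service disciplines

### 5.1 Systems with three or more queues

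For globally-gated service we use the following result of [9, Section 5.2]. A batch $\boldsymbol k$ whose last nonempty queue is $Q_i$ has mean sojourn-time
$$
\Big(1+2\sum_{j<i}\rho_j+\rho_i\Big)E(C^R)+\sum_{j<i}s_j+\sum_jk_jE(B_j). \tag{16}
$$
In our notation the mean residual cycle time is $E(C^R)=H/(1+\rho)+E(C)/2$.

**Theorem 4.** *Let $N\ge3$.*

*(a) Every admissible discipline $\pi$ satisfies*
$$
E(T^{LG})\le\frac2p\,E(T^\pi),\qquad E(T^{GG})\le\frac3p\,E(T^\pi).
$$
*This remains true if the two sides use different allocations.*

*(b) For every $p\in(0,1]$ there is a sequence of systems with these values of $N$ and $p$, and of admissible disciplines $\pi$, along which*
$$
\frac{\min\{E(T^{EX}),E(T^{LG}),E(T^{GG})\}}{E(T^\pi)}\to\frac2p,\qquad\frac{E(T^{EX})}{E(T^\pi)}\to\infty .
$$
*For $p=1$, also $E(T^{GG})/E(T^\pi)\to3$.*

*Proof.* (a) By (16), $E(T^{GG})\le\frac32H+\frac32E(C)+E(X)\le3R$. Both claims now follow from Corollary 1 and Theorem 2, since $p$ and $R$ do not depend on the allocation.

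(b) Let $\lambda=1-\varepsilon$. Every batch has one customer in $Q_1$, with service time one. With probability $p$ it also has one customer in each other queue, with service time zero. The switch-over times are constant and equal, with $s=\varepsilon^{-1/2}$. Then $\rho=1-\varepsilon$ and $E(C)=\varepsilon^{-3/2}$.

The two gated disciplines act identically on $Q_1$, because the other queues take no service time. By (16), both have mean batch sojourn-time at least $(1+\rho)E(C)/2$. For $p=1$, the same formula gives $E(T^{GG})\ge(1+2\rho)E(C)/2$.

Under exhaustive service, a visit to $Q_1$ is the sum of a Poisson number, with mean $\lambda s$, of $M/D/1$ busy periods. Each busy period has second moment $\varepsilon^{-3}$. A batch with a customer in $Q_2$ must wait for any ongoing visit to $Q_1$ to end. Hence
$$
E(T^{EX})\ge p\,\frac{\lambda s\,\varepsilon^{-3}}{2E(C)}=\frac{p\lambda}{2\varepsilon^2},
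$$
so that $E(T^{EX})/E(C)\to\infty$ as $\varepsilon\to0$.

Now fix $\delta>0$ and let $L=\lceil(1+\delta)E(C)\rceil$. Under $\pi$ the server leaves $Q_1$ when it is empty or after $L$ services, whichever comes first. The other queues are served exhaustively.

Consider an arrival that finds $Q_1$ empty. The $n$-th customer of the ensuing nonempty period leaves within $s+n+s\lfloor(n-1)/L\rfloor$ time units of that arrival. Thus sojourn-times in $Q_1$ exceed those of an $M/D/1$ queue with service time $1+s/L$ by at most $s$. That queue has load at most $1-\varepsilon\delta/(1+\delta)$. Therefore $\pi$ is stable, and the mean sojourn-time in $Q_1$ is $O(1/\varepsilon)=o(E(C))$.

Successive departures from $Q_1$ are at most $L+s$ apart. If a batch arrives $a$ time units after such a departure, its customers in the other queues leave within $L+2s-a$. By PASTA and Jensen's inequality, the mean of $a$ is $E(C^2)/(2E(C))\ge E(C)/2$. Consequently
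$$
E(T^\pi)\le o(E(C))+p\big(L+2s-\tfrac12E(C)\big)=\Big(p\big(\tfrac12+\delta\big)+o(1)\Big)E(C).
$$
Let $\varepsilon\to0$ and then $\delta\to0$. A diagonal sequence, together with the upper bounds in (a), gives the stated limits. ∎

### 5.2 Short and long switch-over times

For $p=1$, the bound (3) identifies the optimum at both ends of the range of constant switch-over times.

The *single-batch* discipline selects the oldest batch, if any, at each visit beginning to $Q_1$ and serves only that batch during the cycle. With constant switch-over times, its batch sojourn-time is at most the sojourn-time in an $M/G/1$ queue with service time $X+s$ and multiple vacations of length $s$. It is admissible when $\rho+\lambda s<1$.

**Proposition 2.** *Let $p=1$. Fix the arrival and service distributions, and let the switch-over times be constant with fixed proportions $s_j/s$. As $s\to0$, the single-batch discipline attains (3) up to $O(s)$. As $s\to\infty$,*
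$$
E(T^{EX})=F\,E(C)+O(\sqrt s),
$$
*so exhaustive service is asymptotically optimal among admissible disciplines.*

*Proof.* The vacation queue has mean sojourn-time
$$
\frac{\lambda E((X+s)^2)}{2(1-\rho-\lambda s)}+\frac{3s}2+E(X)=H+E(X)+O(s),
$$
which proves the first claim.

Under exhaustive service, let $e_k$ be the end of visit $k$ and let $\tau_k=e_{k+1}-e_k$. Then
$$
\tau_k=s_k+\rho_{k+1}(\tau_{k+1-N}+\dots+\tau_k)+\zeta_k .
$$
Here $\zeta_k$ is the work arriving at $Q_{k+1}$ during $(e_{k+1-N},e_{k+1}]$ minus $\rho_{k+1}$ times the length of that interval. By Wald's identities, it has mean zero and second moment $\lambda E(X_{k+1}^2)E(C)=O(s)$. As in Lemma 1, the unit responses of this recursion are nonnegative with sum $1/(1-\rho)$. Minkowski's inequality therefore gives $\operatorname{Var}(\tau_k)=O(s)$.

A batch arriving at $e_k+u$, with $0<u<\tau_k$, finishes in $Q_k$. Its own work, including the services that this work generates, adds at most $E(X)/\prod_i(1-\rho_i)$ to its mean sojourn-time. By PASTA, the rest of the mean is the time average of
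$$
\tau_k+\dots+\tau_{k+N-2}-u+s_{k-1}+A_k(e_k,e_k+u].
$$
Integrate this over $0<u<\tau_k$. Replacing the last term by $\rho_ku$ changes the mean integral by $O(s^{3/2})$, by the Cauchy-Schwarz and Doob inequalities. Replacing each $\tau_l$ by its mean $m_lE(C)$ then changes it by $O(s)$. What remains is $(1-\rho_k)(m_k-m_k^2/2)E(C)^2$. Summing over $k$ and dividing by $E(C)$ gives the expansion. Asymptotic optimality follows from (6). ∎

### 5.3 Systems with two queues

The assumption $N\ge3$ in Theorem 4 is necessary.

**Theorem 5.** *Let $N=2$ and fix the allocation. Every admissible discipline $\pi$ satisfies $E(T^{LG})\le\frac{7}{3p}E(T^\pi)$. For $p=1$ the constant $7/3$ cannot be reduced.*

*Proof.* We have $1-\rho_1=m_1+\sigma_2$, $1-\rho_2=m_2+\sigma_1$ and $m_1+m_2=1$. Using $m_j-m_j^2/2\ge m_j/2$ in the terms that contain $\sigma_1$ or $\sigma_2$, we obtain
$$
F\ge\tfrac12\big(1-m_1m_2+\sigma_1m_2+\sigma_2m_1\big)=\tfrac12(1-\psi+\sigma_1\sigma_2)\ge\tfrac12(1-\psi).
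$$
The numbers $\rho_1+\sigma_1$ and $\rho_2+\sigma_2$ also sum to one. Since $1-\rho_1\ge\rho_2+\sigma_2$ and $1-\rho_2\ge\rho_1+\sigma_1$,
$$
G\le1-\tfrac12(\rho_1+\sigma_1)(\rho_2+\sigma_2)\le1-\tfrac12\psi .
$$
As $\psi=\rho_1\rho_2\le1/4$, it follows that $G/F\le(2-\psi)/(1-\psi)\le7/3$.

We also have $\psi\le\rho^2/2\le\lambda(1-\rho)H$, by the last step of (13). Hence (11) gives $E(T^{LG})\le2H+G\,E(C)+E(X)$. Comparison with (6) proves the bound.

For sharpness, take a symmetric system with $p=1$ and constant switch-over times. Then $F=\frac34(1-\frac\rho2)$ and $G=1-\frac14(1-\frac\rho2)$. By Theorem 2 and Proposition 2, $E(T^{LG})/E(T^{EX})\to G/F$ as $s\to\infty$. This limit tends to $7/3$ as $\rho\to1$. ∎

### 5.4 Decay rates

For the decay rate, the possible gain does not depend on $p$. The inequality $\eta^\pi\le\gamma$ below is the known optimality of the first-come first-served decay rate in a single-server queue; see [4].

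**Theorem 6.** *Let $N\ge2$ and assume (14). Every admissible discipline $\pi$ satisfies*
$$
\eta^\pi\le\gamma\le c_N\,\eta^{LG},
$$
*also if the two disciplines use different allocations. The supremum of $\eta^\pi/\eta^{LG}$ over these systems and disciplines equals $c_N$, even when $p=1$ and the allocation is fixed.*

*Proof.* If the workload at time $0$ exceeds $u$, then some batch present at time $0$ is still present at time $u$. Hence $\mathbb P(U>u)\le\lambda E\big((T^\pi-u)^+\big)$. Thus $\eta^\pi>\gamma$ would imply $E(e^{\gamma U})<\infty$. However, $U$ dominates the workload of the $M/G/1$ queue with service time $X$. By the Pollaczek-Khinchine formula, that workload has an infinite exponential moment at $\gamma$. Therefore $\eta^\pi\le\gamma$. The second inequality is Theorem 3, and $\gamma$ does not depend on the allocation.

For sharpness, fix $a\in(0,1)$ and let $\lambda$ be large. Every batch has one customer in each queue. The service time in $Q_1$ is exponential with mean one with probability $\lambda^{-2}$, and zero otherwise. In the other queues it equals $a/((N-1)\lambda)$. The switch-over times are constant with $s=\lambda^{-2}$. Then $\rho=a+1/\lambda<1$, and (14) holds for some $\gamma\in(0,1)$.

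Under the single-batch discipline, comparison with the vacation queue shows that $E(e^{\omega T})<\infty$ whenever $\lambda(E(e^{\omega(X+s)})-1)<\omega$. For each fixed $\omega\in(0,1)$, the left side tends to $a\omega$ as $\lambda\to\infty$. The decay rate of this discipline therefore tends to one.

Under locally-gated service, a batch finds a customer of $Q_1$ in service with probability $\rho_1>0$. The remaining service time $Y$ is then exponential with mean one. By (8), the conditional mean sojourn-time given $Y$ is at least $\kappa Y$, where
$$
\kappa=\prod_{i=2}^N(1+\rho_i)=\Big(1+\frac a{N-1}\Big)^{N-1}.
$$
Jensen's inequality gives $E(e^{\omega T^{LG}})\ge\rho_1E(e^{\omega\kappa Y})$, which is infinite for $\omega\ge1/\kappa$. Hence $\eta^{LG}\le1/\kappa$. Letting $\lambda\to\infty$ and then $a\to1$ completes the proof. ∎

## 6 Numerical results

For a given system, (3) can be much more informative than the worst-case factors. We illustrate this with the symmetric two-queue system of [9, Section 6.1]. Each batch has one customer in each queue. Service times are exponential with mean one, and both switch-over times are exponential with mean $s_1$.

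Table 1 compares (3) with the closed-form means given in [9]. The last column divides the best of the three means by the lower bound.

**Table 1.** Mean batch sojourn-times and the lower bound for two symmetric queues.

| $\rho$ | $s_1$ | Bound (3) | EX | LG | GG | Ratio |
|---|---|---|---|---|---|---|
| 0.5 | 0.1 | 3.75 | 4.41 | 4.06 | 4.26 | 1.08 |
| 0.5 | 1 | 6.00 | 7.00 | 7.50 | 8.83 | 1.17 |
| 0.5 | 10 | 30.50 | 32.88 | 41.93 | 54.58 | 1.08 |
| 0.9 | 0.1 | 16.15 | 22.92 | 19.45 | 21.21 | 1.20 |
| 0.9 | 1 | 23.75 | 31.00 | 35.50 | 43.82 | 1.31 |
| 0.9 | 10 | 102.50 | 111.78 | 196.02 | 269.88 | 1.09 |

In these six systems, no admissible discipline improves on the best standard one by more than a factor $1.31$. The gap is largest when service times and switch-over times are comparable, which is the range that Proposition 2 does not cover.

## 7 Conclusion and further research

We determined the worst-case gain over locally-gated service among non-idling disciplines that serve each queue in order of arrival. For the mean batch sojourn-time with at least three queues, the gain is $2/p$. The same factor applies to the best of the three standard disciplines, and reordering the queues does not increase it. For two queues and $p=1$ the gain over locally-gated service is $7/3$. For the decay rate, under the Cramér condition, it is $c_N<e$.

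The optimal discipline for intermediate switch-over times remains unknown. A first question is whether, for $p=1$, some simple discipline is always within a factor strictly smaller than two of the optimum. It would also be useful to find a sharp bound that combines $p$ with the variability of the batch work, interpolating between Corollary 1 and Remark 1, and to extend Theorem 1 to servers that may change their route.
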